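# Sharp Recovery Thresholds for Random Group-Sparse Signals under Flat Deterministic Designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when the noiseless Group Lasso recovers a random group-sparse signal exactly, for a large class of deterministic designs. The design is only required to satisfy a fourth-moment bound on each row of the projector onto its row space. The groups have a fixed common size. The signal has a random support and independent, symmetric, isotropic group directions. When the number of measurements and the sparsity are proportional to the number of groups, we prove that recovery has a sharp threshold, located at the curve known for Gaussian designs. The result covers Multiple Measurement Vector (MMV) recovery with a fixed number of vectors, and real and complex basis pursuit. It applies to equiangular tight frames, unions of mutually unbiased bases, and randomly subsampled Fourier and Hadamard matrices.

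**Keywords** Group Lasso · multiple measurement vector · phase transition · deterministic sensing matrices · universality

## 1 Introduction

Many regression and sensing problems have unknowns that vanish in groups. The standard estimator in this situation is the Group Lasso [23],

$$\min_x\ F(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_{1,2},\qquad \|x\|_{1,2}=\sum_{j=1}^J\|x_j\|. \tag{1}$$

Here $A\in\mathbb R^{n\times m}$, $x=(x_1,\dots,x_J)$ with $x_j\in\mathbb R^d$, and $m=Jd$. A norm without a subscript is the Euclidean or operator norm. If $b=A\bar x$, then letting $\lambda\to0$ leads to

$$\min_x\ \|x\|_{1,2}\quad\text{s.t.}\quad Ax=A\bar x. \tag{2}$$

Qin, Scheinberg and Goldfarb [18] gave efficient block-coordinate methods for (1). They also solved the MMV problem by writing it as an instance of (2) whose design consists of repeated copies of one matrix. Whether any such method finds $\bar x$ depends on whether $\bar x$ solves (2).

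For designs with independent Gaussian entries the answer is known precisely. Suppose that a fraction $\rho$ of the groups is active. Then (2) passes from failure to success as $n/m$ crosses

$$\psi_d(\rho)=\min_{\tau\ge0}\Big\{\rho\Big(1+\frac{\tau^2}{d}\Big)+\frac{1-\rho}{d}\,\mathbb E(\|g\|-\tau)_+^2\Big\},\qquad g\sim N(0,I_d). \tag{3}$$

For $d=1$ this is the Donoho–Tanner curve [8]; for groups see [1][7][20]. Universality theorems extend the transition to other matrices with independent entries [2][16]. Comparison theorems for matrix unknowns multiplied by a common Gaussian matrix have appeared recently [24][25].

Experiments indicate that the same curve governs far more structured designs. Donoho and Tanner [9] observed it for partial Fourier and Hadamard matrices. Monajemi et al. [15] observed it for deterministic frames, including spikes and sines, Paley frames and chirps. Dey and Donoho [6] observed it for MMV.

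The theory for such designs falls short of these observations in one of two ways. Coherence arguments prove exact recovery, but only up to sparsity of order $n/\log m$ [4][21], or with a number of measurement vectors of order $\log m$ and constants that are not sharp [12]. Universality theorems for message passing [10][22], and the resulting analysis of strongly convex penalties by Dudeja, Sen and Lu [11], are sharp and allow nearly deterministic matrices. They are the closest results to ours. However, they control averages over the coordinates, which does not give exact recovery. The usual passage from small error to zero error needs a null space without sparse vectors, and structured designs can have null vectors with only $O(\sqrt m)$ nonzero entries.

In this paper we close this gap. Let $P$ be the orthogonal projector onto the row space of $A$. We call a matrix $A$ of rank $n$ *$\kappa$-flat* if

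$$\sum_{l=1}^m\Big|P_{il}-\frac nm\delta_{il}\Big|^4\le\frac{\kappa}{m}\qquad\text{for every } i. \tag{4}$$

Fix $d$ and $\kappa$, and let $n/m\to\alpha\in(0,1)$. Let each group be active independently with probability $\rho\in(0,1)$, with independent directions drawn from a symmetric isotropic law. We prove that, for every sequence of $\kappa$-flat designs, the probability of exact recovery tends to zero if $\alpha<\psi_d(\rho)$ and to one if $\alpha>\psi_d(\rho)$ (Theorems 1 and 2). Theorem 3 applies this to MMV and to explicit matrices. To our knowledge, the exact recovery threshold of the structured matrices in that theorem had not been proved even for $d=1$.

The proof has two parts. Sections 3 and 4 construct approximate dual certificates and descent directions by averaging a simple iteration. Section 5 shows that, although sparse null vectors may exist, they are too few to correlate with the error of a suitably chosen certificate.

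## 2 The Recovery Problem

We make the following assumptions throughout Sections 2–5. The quantities $d$, $\kappa$, $\alpha$, $\rho$ and $\nu$ are fixed, and $J\to\infty$.

**(A)** The designs are deterministic and $\kappa$-flat, and $n/m\to\alpha\in(0,1)$.

**(S)** Each group belongs to the support $S$ of $\bar x$ independently with probability $\rho\in(0,1)$. Given $S$, the directions $u_j=\bar x_j/\|\bar x_j\|$, $j\in S$, are independent with a common law $\nu$. This law is invariant under $u\mapsto-u$ and satisfies $\mathbb E_\nu uu^\top=I/d$. The lengths $\|\bar x_j\|>0$ are arbitrary.

For $d=1$, (S) says that the support and the signs are random. Put $u_j=0$ for $j\notin S$. The directional derivative of $\|\cdot\|_{1,2}$ at $\bar x$ is

$$\Delta(h)=\langle u,h\rangle+\|h_{S^c}\|_{1,2}. \tag{5}$$

If $\Delta(h)>0$ for all nonzero $h\in\ker A$, then $\bar x$ is the unique solution of (2). If $\Delta(h)<0$ for some $h\in\ker A$, then $\bar x$ is not a solution.

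It is convenient to add a parameter $\beta>0$ to (3):

$$\psi(\rho,\beta)=\min_{\tau\ge0}\Big\{\rho\Big(1+\frac{\beta^2\tau^2}{d}\Big)+\frac{1-\rho}{d}\,\mathbb E(\|g\|-\tau)_+^2\Big\}. \tag{6}$$

The expression in braces is strongly convex in $\tau$, equals $1$ at zero, and has negative slope there. Hence $\psi$ is continuous, $0<\psi<1$, and the minimizer $\tau>0$ satisfies

$$\rho\beta^2\tau=(1-\rho)\,\mathbb E(\|g\|-\tau)_+. \tag{7}$$

The letter $C$ denotes constants that do not depend on $m$. We use Gaussian concentration, symmetrization, and the Poincaré and Efron–Stein inequalities in their standard forms [3].

## 3 A Divergence-free Iteration

The iteration studied here is of the type used in orthogonal approximate message passing [13]. Its Gaussian behavior was established in [10][11][22] for matrices with entries of size at most $m^{-1/2+o(1)}$. We give a direct proof under a weaker, averaged hypothesis.

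### 3.1 Diffuse matrices

Consider a sequence of possibly random matrices $B$ with $O(m)$ rows and columns. We call it

- *bounded* if $\|B\|\le C$ always;
- *negligible* if $\mathbb E\|B\|_F^2=o(m)$;
- *diffuse* if $\mathbb E\sum_{i,l}B_{il}^4=o(m)$.

Each class is closed under sums. The product of a negligible and a bounded matrix is negligible, and a bounded negligible matrix is diffuse. A diffuse matrix stays diffuse when multiplied by a bounded block-diagonal matrix with blocks of fixed size. By the Cauchy–Schwarz inequality, a diffuse matrix satisfies

$$\sum_i\mathbb E\max_l B_{il}^2=o(m). \tag{8}$$

Assumption (A) implies that $P-\alpha I$ is diffuse.

Let $Y$ be a smooth Lipschitz function of a standard Gaussian vector $\omega$. Then $\operatorname{Cov}(Y,\omega)=\mathbb E\nabla Y$, and

$$\operatorname{Var}Y\le\mathbb E\|\nabla Y\|^2,\qquad \mathbb E(Y-\mathbb EY)^4\le18\,\mathbb E\|\nabla Y\|^4. \tag{9}$$

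The second inequality follows by applying the first to $(Y-\mathbb EY)^2$. Chatterjee's second-order Poincaré inequality [5] bounds the total variation distance between $Y$ and a Gaussian with the same mean and variance by

$$2\sqrt5\,(\mathbb E\|\nabla Y\|^4)^{1/4}(\mathbb E\|\nabla^2Y\|^4)^{1/4}/\operatorname{Var}Y.$$

Applying this to linear combinations gives the following fact.

**(G)** Consider a sequence of random vectors of fixed dimension whose coordinates are smooth functions of $\omega$. Suppose that their means, gradients and Hessians are uniformly bounded, and that the operator norms of the Hessians tend to zero in probability. Then the sequence is uniformly subgaussian, and all its limit points in law are Gaussian, possibly degenerate.

### 3.2 Gaussian behavior of the iterates

Let $M$ be a deterministic, symmetric, bounded and diffuse $m\times m$ matrix satisfying $M^2=I+\mu M$ for a fixed $\mu$. Fix $p\ge d$. Let $f:\mathbb R^d\times\mathbb R^p\to\mathbb R^d$ be smooth, with bounded first and second derivatives. Assume that, for standard Gaussian arguments,

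$$\mathbb Ef=0,\qquad \mathbb E\,\partial_1f=0,\qquad \mathbb Eff^\top=I, \tag{10}$$

where $\partial_1,\partial_2$ denote the Jacobians in the two arguments.

Take independent $\omega_1,\dots,\omega_J\sim N(0,I_p)$, and let $y^0_j$ consist of the first $d$ coordinates of $\omega_j$. For $t\ge1$ define

$$g^t=My^{t-1},\qquad w^t_j=(g^t_j,\omega_j),\qquad y^t_j=f(w^t_j). \tag{11}$$

For fixed $t$, these vectors are $C$-Lipschitz functions of $\omega=(\omega_j)_j$. In this section constants may depend on $t$ and $f$.

Let $D_t$ and $L_t$ be block diagonal with blocks $\partial_1f(w^t_j)$ and $\partial_2f(w^t_j)$, and let $L_0=\partial y^0/\partial\omega$. For a deterministic bounded $m\times m$ matrix $\Gamma$, put

$$\Gamma^{t,t}=\Gamma,\qquad \Gamma^{t,s}=\Gamma\,(D_tM)(D_{t-1}M)\cdots(D_{s+1}M)\quad(0\le s<t).$$

These matrices are bounded, and $\Gamma^{t,s}=\Gamma^{t,r}D_rM^{r-1,s}$ for $s<r\le t$. The chain rule gives

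$$\frac{\partial y^t}{\partial\omega}=L_t+\sum_{s<t}D_tM^{t-1,s}L_s. \tag{12}$$

Differentiating twice along a line in $\omega$ gives $\ddot y^t=D_tM\ddot y^{t-1}+(\nabla^2f(w^t_j)[\dot w^t_j,\dot w^t_j])_j$, with $\ddot y^0=0$. Since $\|\dot w^t\|\le C\|\dot\omega\|$, it follows that

$$\|\nabla^2(\Gamma y^t)_i\|\le C\sum_{s=1}^t\max_l|\Gamma^{t,s}_{il}|. \tag{13}$$

Finally, for fixed vectors $a$ and $z$, the Cauchy–Schwarz inequality gives

$$\|\nabla(a^\top D_rz)\|^2\le C\sum_j\|a_j\|^2\|z_j\|^2. \tag{14}$$

The same bound holds with $L_r$ in place of $D_r$.

**Lemma 1** *Let $\zeta$ be a measurable map from $\mathbb R^p$ to a compact subset of a Euclidean space. Let $\Theta(w,\zeta)$ be continuous, with $|\Theta(w,\zeta)|\le C(1+\|w\|^2)$. Then for every $t\ge1$,*

$$\frac1J\sum_j\mathbb E\,\Theta(w_j^t,\zeta(\omega_j))\to\mathbb E\,\Theta((g,\omega_1),\zeta(\omega_1)),$$

*where $g\sim N(0,I_d)$ is independent of $\omega_1$.*

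*Proof* We prove two statements by induction on $t$.

$(\mathrm I_t)$ For every deterministic, bounded, diffuse $\Gamma$ and every $s\le t$, the matrix $\Gamma^{t,s}$ is diffuse.

$(\mathrm{II}_t)$ We have $\|\mathbb Ey^t\|^2=o(m)$. Moreover, $R_t=\operatorname{Cov}(y^t)-I$ and $\operatorname{Cov}(y^t,\omega)-\mathbb EL_t$ are negligible.

Both hold for $t=0$. Assume that they hold for $t-1$. All covariance matrices below are bounded, by (9).

*Step 1: Gaussian limits.* By $(\mathrm{II}_{t-1})$, we have $\|\mathbb Eg^t\|^2=o(m)$, and the matrices

$$\operatorname{Cov}(g^t)-I=\mu M+MR_{t-1}M,\qquad \operatorname{Cov}(g^t,\omega)=M\operatorname{Cov}(y^{t-1},\omega)$$

are diffuse. By $(\mathrm I_{t-1})$, (8) and (13), we also have $\sum_i\mathbb E\|\nabla^2g^t_i\|^2=o(m)$.

We may therefore discard $o(J)$ groups so that, uniformly over the remaining coordinates $i$, the following tend to zero: $\mathbb Eg_i^t$, $\mathbb E\|\nabla^2g_i^t\|^2$, and all entries in row $i$ of the two displayed matrices. Call the remaining groups good. By (G), for any sequence of pairs of distinct good groups $j,k$, the vector $(w^t_j,w^t_k)$ converges in law to a standard Gaussian vector, and it is uniformly subgaussian.

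This gives the conclusion of the lemma at time $t$. Indeed, $\zeta$ can be approximated in probability by continuous maps, and the law of $\omega_j$ does not depend on $m$. So $(w^t_j,\zeta(\omega_j))$ has the required limit for good $j$. The other groups contribute at most $o(J)+C\|\mathbb Eg^t\|^2=o(J)$ to the sum.

In the same way, (10) shows that $\|\mathbb Ey^t\|^2=o(m)$ and that $\mathbb ED_t$ is negligible. It also shows that the entries of $R_t$ with both indices in good groups tend to zero uniformly. Since $R_t$ is bounded and only $o(m)$ rows and columns are left, $R_t$ is diffuse.

*Step 2: means of products.* Let $B$ be either $M^{t-1,s}$ or $M^{t-1,s}L_s$, where $s<t$. For any deterministic unit vector $z$, the product rule, (9) and (14) give

$$\operatorname{Var}(Bz)_l\le\eta_l:=C\sum_{r=s}^{t-1}\mathbb E\max_{l'}(M^{t-1,r}_{ll'})^2.$$

Here $\sum_l\eta_l=o(m)$, by $(\mathrm I_{t-1})$ and (8). The matrix $D_t$ is bounded and block diagonal. Taking the supremum over $z$, we see that row $i$ of $\mathbb E[D_t(B-\mathbb EB)]$ has squared norm at most $C\sum_l\eta_l$, where $l$ runs over the group of $i$. Thus this matrix is negligible. So is $(\mathbb ED_t)(\mathbb EB)$, and hence so is $\mathbb E[D_tB]$.

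By (12), $\operatorname{Cov}(y^t,\omega)-\mathbb EL_t$ is negligible. Also, $\mathbb E\Gamma^{t,s}=\Gamma\,\mathbb E[D_tM^{t-1,s}]$ is negligible for $s<t$.

*Step 3: proof of $(\mathrm I_t)$.* We use downward induction on $s$, starting from $\Gamma^{t,t}=\Gamma$. For $s<r\le t$ define

$$X^r_{ij}=\sum_{l\in\text{group }j}(\Gamma^{t,r}_{il})^2,\qquad Y^r_{jl}=\sum_{i\in\text{group }j}(M^{r-1,s}_{il})^2.$$

The nonnegative matrix $Y^r$ has bounded row and column sums, so it is bounded. By (14), $\|\nabla\Gamma^{t,s}_{il}\|^2\le C\sum_{r>s}(X^rY^r)_{il}$. Hence (9) gives

$$\sum_{i,l}\mathbb E(\Gamma^{t,s}_{il}-\mathbb E\Gamma^{t,s}_{il})^4\le C\sum_{r>s}\mathbb E\|X^rY^r\|_F^2\le C\sum_{r>s}\mathbb E\|X^r\|_F^2=o(m),$$

because $\Gamma^{t,r}$ is diffuse for $r>s$. The mean of $\Gamma^{t,s}$ is diffuse by Step 2. So $\Gamma^{t,s}$ is diffuse.

*Step 4: $R_t$ is negligible.* Apply $(\mathrm I_t)$ with $\Gamma=R_t$, and put $Z=R_ty^t$. By (8) and (13), $\sum_i\mathbb E\|\nabla^2Z_i\|^2=o(m)$. By Step 2, $\operatorname{Cov}(Z,\omega)=R_t\operatorname{Cov}(y^t,\omega)$ is diffuse.

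Let $j$ be the group of coordinate $i$. After discarding $o(m)$ further coordinates, every limit point of $(Z_i-\mathbb EZ_i,g^t_j,\omega_j)$ is a Gaussian vector $(Z_*,g_*,\omega_*)$ with $(g_*,\omega_*)$ standard and $\operatorname{Cov}(\omega_*,Z_*)=0$. Gaussian integration by parts and (10) give

$$\mathbb E[Z_*f(g_*,\omega_*)]=\mathbb E[\partial_1f]\operatorname{Cov}(g_*,Z_*)+\mathbb E[\partial_2f]\operatorname{Cov}(\omega_*,Z_*)=0.$$

Thus $\operatorname{Cov}(Z_i,y_i^t)\to0$ uniformly over the retained coordinates. It is bounded for the others. Since $R_t$ is diffuse, $\operatorname{tr}R_t=o(m)$, and therefore

$$\|R_t\|_F^2=\sum_i\operatorname{Cov}(Z_i,y^t_i)-\operatorname{tr}R_t=o(m).$$

This proves $(\mathrm{II}_t)$ and completes the induction. □

## 4 Convex Costs on a Subspace

### 4.1 Averaging the iterates

We do not need the iteration (11) to converge. For a convex cost it is enough to average the iterates, because their errors telescope.

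Let $\zeta,\zeta_1,\dots,\zeta_J$ be independent labels with a fixed common law on a compact subset of a Euclidean space. Let $\ell(z,\zeta)$ be continuous and convex in $z\in\mathbb R^d$, with

$$|\ell(z,\zeta)-\ell(z',\zeta)|\le C(1+\|z\|+\|z'\|)\|z-z'\|. \tag{15}$$

**Lemma 2** *Let $Q$ be a sequence of deterministic orthogonal projectors such that $Q-qI$ is diffuse, where $0<q<1$. Let $g\sim N(0,I_d)$ be independent of $\zeta$. Suppose that $v=v(g,\zeta)$ satisfies*

$$\mathbb Ev=0,\qquad\mathbb Evv^\top=\sigma^2I,\qquad\mathbb Evg^\top=a\sigma I,$$

*with $\sigma>0$ and $a\ge\sqrt{1-q}$. Then*

$$\limsup_{J\to\infty}\ \mathbb E\inf_{z\in\operatorname{range}Q}\frac1J\sum_j\ell(z_j,\zeta_j)\le\mathbb E\,\ell(v,\zeta).$$

*Proof* Replace the argument $g$ of $v$ by $rg+\sqrt{1-r^2}\,g'$, where $g'$ is an independent standard Gaussian vector and $r=\sqrt{1-q}/a$. This preserves the law of $(v,\zeta)$ and replaces $a$ by $\sqrt{1-q}$. Represent $(g',\zeta)$ as a measurable function of $\omega_1\sim N(0,I_{d+1})$. Then

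$$v=\sigma\big(\sqrt{1-q}\,g+\sqrt q\,f(g,\omega_1)\big), \tag{16}$$

where $\mathbb Ef=0$, $\mathbb Efg^\top=0$ and $\mathbb Eff^\top=I$.

Approximate $f$ in $L^2$ by a smooth compactly supported function. Subtract its mean and its linear part in $g$, and normalize its covariance. The result has bounded first and second derivatives, satisfies (10), and is arbitrarily close to $f$ in $L^2$. By (15), it suffices to prove the lemma for $v$ of the form (16) with such an $f$.

Set $M=(Q-qI)/\sqrt{q(1-q)}$. Then $M^2=I+\mu M$ with $\mu=(1-2q)/\sqrt{q(1-q)}$. Run (11), let $\zeta_j=\zeta(\omega_j)$, and put $v^t=\sigma(\sqrt{1-q}\,g^t+\sqrt q\,y^t)$. The definition of $M$ gives

$$\frac{\sigma}{\sqrt q}Qy^t=v^t+\sigma\sqrt{1-q}\,(g^{t+1}-g^t).$$

Hence the vector

$$z=\frac1T\sum_{t=1}^Tv^t+\frac{\sigma\sqrt{1-q}}{T}(g^{T+1}-g^1)$$

lies in the range of $Q$. By Lemma 1, $\mathbb E\|g^t\|^2/m\to1$ and $\mathbb E\|v^t\|^2/m\to\sigma^2$ for each $t$. Convexity, (15) and Lemma 1 now give

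$$\limsup_{J\to\infty}\frac1J\sum_j\mathbb E\,\ell(z_j,\zeta_j)\le\mathbb E\,\ell(v,\zeta)+C/T,$$

with $C$ independent of $T$. Let $T\to\infty$. □

### 4.2 The problem for one group

The functions $v$ that we need come from group soft-thresholding. Let $\tilde u$ be a bounded symmetric random vector with $\mathbb E\tilde u\tilde u^\top=(\beta^2/d)I$. Let the set $\mathcal C$ equal $\{\tilde u\}$ with probability $\rho$, and the unit ball otherwise. The label consists of $\tilde u$ and the indicator of the first case. Take $g\sim N(0,I_d)$ independent of the label, and let $\tau$ be the minimizer in (6).

**Lemma 3** *Let $v^+$ be the projection of $g$ onto $\tau\mathcal C$, and let $v^-=g-v^+$. Both have mean zero, and with $\psi=\psi(\rho,\beta)$,*

$$\mathbb Ev^-(v^-)^\top=\mathbb Ev^-g^\top=\psi I,\qquad \mathbb Ev^+(v^+)^\top=\mathbb Ev^+g^\top=(1-\psi)I.$$

*Proof* The means vanish by symmetry. All second-moment matrices of $v^+$, $v^-$ and $g$ are multiples of $I$. When $\mathcal C$ is a point this follows from the isotropy of $\tilde u$, and when it is the ball it follows from rotation invariance. By (6), $\mathbb E\|v^-\|^2=d\psi$. By (7),

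$$\mathbb E\langle v^+,v^-\rangle=-\rho\beta^2\tau^2+(1-\rho)\tau\,\mathbb E(\|g\|-\tau)_+=0.$$

The identities follow from $v^++v^-=g$. □

### 4.3 Failure below the threshold

**Theorem 1** *Assume (A) and (S). If $\alpha<\psi_d(\rho)$, then with probability tending to one, $\bar x$ is not a solution of (2).*

*Proof* Choose $\beta<1$ with $\psi(\rho,\beta)>\alpha$. Apply Lemma 3 with $\tilde u=\beta u$, where $u\sim\nu$. Let $\ell_0(z,\zeta)$ equal $\langle u,z\rangle$ for an active group and $\|z\|$ for an inactive one. By (7),

$$\mathbb E\,\ell_0(v^-,\zeta)=-\rho\beta\tau+\rho\beta^2\tau<0.$$

Choose $\epsilon>0$ so that $\ell=\ell_0+\epsilon\|z\|^2$ still has negative mean at $v^-$. Lemma 2 applies with $Q=I-P$, $q=1-\alpha$ and $a=\sqrt{\psi(\rho,\beta)}$. Thus

$$Z=\min_{h\in\ker A}\frac1J\big(\Delta(h)+\epsilon\|h\|^2\big)$$

satisfies $\limsup\mathbb EZ<0$.

The minimizer obeys $\epsilon\|h\|^2\le\sqrt J\|h\|$. Resampling the label of group $j$ increases $Z$ by at most $2\|h_j\|/J$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le4/(\epsilon^2J)$. So $Z<0$ with probability tending to one, and then the minimizer has $\Delta(h)<0$. □

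## 5 Exact Recovery

Above the threshold, Lemma 2 provides a dual certificate with Euclidean error $o(\sqrt m)$. We must show that this error is small when tested against every vector in

$$\mathcal H=\{h\in\ker A:\ \|h\|_{1,2}\le1\}.$$

This is where we use (4) for every row, and not only on average.

### 5.1 The size of the null space

A null vector is sparsely approximable in the sense of Maurey, and it is also fixed by the flat matrix $I-(m/n)P$. Combining these facts bounds the covering numbers of $\mathcal H$. We use Maurey's empirical method [17], which Rudelson and Vershynin [19] also applied to Fourier measurements.

**Lemma 4** *Under (A), $\max_{h\in\mathcal H}\|h\|\le Cm^{-1/6}$. Moreover, let $\xi$ be a random vector satisfying $\mathbb E\exp\langle\xi,z\rangle\le\exp(\Lambda^2\|z\|^2/2)$ for all $z$. Then for $1/m\le\epsilon\le1$,*

$$\mathbb E\max_{h\in\mathcal H}\langle\xi,h\rangle\le C\Big(\Lambda\epsilon^{1/7}+\epsilon^{-1/3}\,\frac{\mathbb E\|\xi\|}{\sqrt m}\Big). \tag{17}$$

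*The constant does not depend on $\xi$, $\Lambda$ or $\epsilon$.*

*Proof* Put $N=I-(m/n)P$. By (4), every column of $N$ has $l_4$ norm at most $Cm^{-1/4}$. Each $h\in\mathcal H$ satisfies $h=Nh$ and $\|h\|_1\le\sqrt d$, so $\|h\|_4\le Cm^{-1/4}$. The first claim follows from Hölder's inequality

$$\|z\|\le\|z\|_1^{1/3}\|z\|_4^{2/3}. \tag{18}$$

Every $h\in\mathcal H$ is the mean of a random vector with values in $\{0,\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_m\}$. Let $\hat h$ be the average of $k\le m$ independent copies. The average of $k$ independent copies of a centered scalar $Z$ has fourth moment at most $3\mathbb EZ^4/k^2$. Summing over coordinates gives

$$\mathbb E\|N\hat h-h\|_4^4\le C/(mk^2).$$

There are at most $\binom{2m+k}{k}\le(9m/k)^k$ possible values of $\hat h$. So $\mathcal H$ can be partitioned into this many cells, each of $l_4$ diameter at most $Cm^{-1/4}k^{-1/2}$. The cells have $l_1$ diameter at most $2\sqrt d$. By (18), their Euclidean diameter is at most

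$$r_k=Cm^{-1/2}(m/k)^{1/3}.$$

Choose one point in each cell, and let $\pi_k(h)$ be the point chosen in the cell of $h$. Let $k_*$ be the largest power of two not exceeding $\epsilon m$, and put $\pi_{1/2}=0$. Then

$$h=\sum_{k=1,2,4,\dots,k_*}\big(\pi_k(h)-\pi_{k/2}(h)\big)+\big(h-\pi_{k_*}(h)\big).$$

The term with index $k$ has norm at most $Cr_k$ and takes at most $(9m/k)^{2k}$ values. The expected maximum of its inner product with $\xi$ is therefore at most

$$C\Lambda r_k\sqrt{k\log(9m/k)}\le C\Lambda(k/m)^{1/6}\sqrt{\log(9m/k)}\le C\Lambda(k/m)^{1/7}.$$

These bounds sum to at most $C\Lambda\epsilon^{1/7}$. The last term contributes at most $r_{k_*}\mathbb E\|\xi\|$. □

### 5.2 A uniform bound from an approximate certificate

To apply (17), the subgaussian constant of the certificate error must stay bounded as the error decreases. We obtain this by taking the smallest possible error, which is a nonexpansive function of the signal directions. Define

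$$\Phi(z,S)=\max_{h\in\mathcal H}\big\{\langle z,h\rangle-\|h_{S^c}\|_{1,2}\big\}.$$

This function is nonnegative and convex in $z$.

**Lemma 5** *Assume (A) and (S). If $\theta\ge1$ and $\psi(\rho,\theta)<\alpha$, then $\mathbb E\,\Phi(\theta u,S)\to0$.*

*Proof* Let $\gamma_j\sim N(0,1)$ and $a_j\sim\nu$ be independent of each other and of $S$. By the symmetry of $\nu$, we may take $u_j=\operatorname{sign}(\gamma_j)a_j$ for $j\in S$.

Let $\phi(t)$ be the positive multiple of $\max\{-1,\min\{1,Lt\}\}$ for which $\mathbb E|\phi(\gamma_1)|=1$. As $L\to\infty$, $\mathbb E\phi(\gamma_1)^2\to1$. Fix $L$ so large that $\beta=\theta(\mathbb E\phi(\gamma_1)^2)^{1/2}$ satisfies $\psi(\rho,\beta)<\alpha$.

Put $\tilde u_j=\theta\phi(\gamma_j)a_j$ for $j\in S$, and $\tilde u_j=0$ otherwise. Given $S$, the $a_j$ and the signs of the $\gamma_j$, the mean of $\tilde u$ is $\theta u$. Jensen's inequality gives

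$$\mathbb E\,\Phi(\theta u,S)\le\mathbb E\,\Phi(\tilde u,S). \tag{19}$$

Consider the closed, convex, symmetric set

$$\mathcal K_S=\operatorname{range}P+\{z:\ z_S=0,\ \|z_j\|\le1\text{ for all }j\}.$$

Let $\xi=\tilde u-\Pi(\tilde u)$, where $\Pi$ is the Euclidean projection onto $\mathcal K_S$. For $h\in\ker A$ we have $\langle\Pi(\tilde u),h\rangle\le\|h_{S^c}\|_{1,2}$. Hence

$$\Phi(\tilde u,S)\le\max_{h\in\mathcal H}\langle\xi,h\rangle. \tag{20}$$

Let $\mathcal C_j$ be $\{\tilde u_j\}$ for $j\in S$, and the unit ball otherwise. Then

$$\|\xi\|^2=\min_{z\in\operatorname{range}P}\sum_j\operatorname{dist}(z_j,\mathcal C_j)^2.$$

Apply Lemma 2 with $Q=P$, $q=\alpha$, $\ell=\operatorname{dist}(\cdot,\mathcal C)^2$ and $v=v^+/\tau$ from Lemma 3. Here $v\in\mathcal C$ and $a^2=1-\psi(\rho,\beta)>1-\alpha$. It follows that $\mathbb E\|\xi\|^2=o(m)$.

Now condition on $S$ and the $a_j$. The map $I-\Pi$ is odd and nonexpansive. Thus $\xi$ is an odd, $\Lambda$-Lipschitz function of $\gamma$, where $\Lambda=\theta\operatorname{Lip}(\phi)$ does not depend on $m$. By Gaussian concentration, $\xi$ satisfies the hypothesis of Lemma 4. Apply (17) conditionally, take expectations, and use (19) and (20). This gives

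$$\limsup_{J\to\infty}\mathbb E\,\Phi(\theta u,S)\le C\Lambda\epsilon^{1/7}$$

for every $\epsilon\in(0,1]$. Let $\epsilon\to0$. □

### 5.3 Success above the threshold

It remains to exclude null vectors that lie almost entirely on $S$. We do this by viewing $S$ as a random subset of a slightly larger support.

We use Maurer's vector contraction inequality [14]. For a bounded set of vectors $h=(h_j)$, it gives

$$\mathbb E\sup_h\sum_j\varepsilon_j\|h_j\|\le\sqrt2\,\mathbb E\sup_h\sum_j\langle\boldsymbol\varepsilon_j,h_j\rangle, \tag{21}$$

where the $\varepsilon_j$ are independent random signs and the $\boldsymbol\varepsilon_j$ are independent and uniform on $\{\pm1\}^d$.

**Lemma 6** *Assume (A) and (S), and let $\alpha>\psi_d(\rho)$. There is a constant $c_0>0$ such that, with probability tending to one, $\|h_{S^c}\|_{1,2}\ge c_0\|h\|_{1,2}$ for all $h\in\ker A$.*

*Proof* Choose $\rho'\in(\rho,1)$ with $\psi_d(\rho')<\alpha$. Draw a support $S'$ with density $\rho'$. Obtain $S$ by deleting each element of $S'$ independently with probability $\eta=1-\rho/\rho'$, and let $\chi_j$ indicate the deletion of $j$. Put $c_0=\eta/(8\sqrt d)$, and define

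$$\mathcal H'=\{h\in\mathcal H:\ \|h_{(S')^c}\|_{1,2}\le c_0\},\qquad R=\max_{h\in\mathcal H'}\sum_{j\in S'}(\eta-\chi_j)\|h_j\|.$$

Let $u'_j=\boldsymbol\varepsilon_j/\sqrt d$ on $S'$, and $u'_j=0$ elsewhere. Symmetrization and (21) give

$$\mathbb E[R\mid S']\le2\sqrt{2d}\ \mathbb E\Big[\max_{h\in\mathcal H'}\langle u',h\rangle\,\Big|\,S'\Big]\le2\sqrt{2d}\,\big(c_0+\mathbb E[\Phi(u',S')\mid S']\big).$$

The pair $(u',S')$ satisfies (S) with density $\rho'$. By Lemma 5 with $\theta=1$, the last conditional expectation tends to zero in probability. The Efron–Stein inequality and Lemma 4 give $\operatorname{Var}(R\mid S')\le\max_{h\in\mathcal H}\|h\|^2\to0$. Hence $R\le5\sqrt d\,c_0=5\eta/8$ with probability tending to one.

On this event, suppose that some $h\in\ker A$ has $\|h\|_{1,2}=1$ and $\|h_{S^c}\|_{1,2}\le c_0$. Then $h\in\mathcal H'$, and

$$c_0\ge\sum_{j\in S'}\chi_j\|h_j\|\ge\eta(1-c_0)-\frac{5\eta}8\ge\frac\eta4.$$

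This contradicts the choice of $c_0$. □

**Theorem 2** *Assume (A) and (S), and let $\alpha>\psi_d(\rho)$. There is a constant $c=c(\alpha,\rho,d)\in(0,1)$ such that, with probability tending to one,*

$$\Delta(h)\ge c\,\|h\|_{1,2}\qquad\text{for all }h\in\ker A. \tag{22}$$

*On this event, $\bar x$ is the unique solution of (2).*

*Proof* Choose $\theta>1$ with $\psi(\rho,\theta)<\alpha$. Let $h\in\ker A$ have $\|h\|_{1,2}=1$. Using $-h$ in the definition of $\Phi$ gives $-\theta\langle u,h\rangle\le\|h_{S^c}\|_{1,2}+\Phi(\theta u,S)$. Therefore

$$\Delta(h)\ge(1-1/\theta)\|h_{S^c}\|_{1,2}-\Phi(\theta u,S)/\theta.$$

Lemmas 5 and 6 give (22) with $c=(1-1/\theta)c_0/2$. □

Inequality (22) also controls the penalized problem, including approximate solutions of it.

**Corollary 1** *Suppose that (22) holds, that $AA^\top=I$, and that $b=A\bar x+w$. For $\lambda>0$, every $x$ with $F(x)\le F(\bar x)$, and in particular every solution of (1), satisfies*

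$$\|x-\bar x\|_{1,2}\le\frac{(2\lambda\sqrt J+\|w\|)^2}{2c\lambda}.$$

*Proof* Let $h=x-\bar x$. The function $\Delta$ is $1$-Lipschitz for $\|\cdot\|_{1,2}$, and $\|Ph\|_{1,2}\le\sqrt J\|Ah\|$. Applying (22) to $h-Ph$ gives $\Delta(h)\ge c\|h\|_{1,2}-2\sqrt J\|Ah\|$. The inequality $F(x)\le F(\bar x)$ then implies

$$c\lambda\|h\|_{1,2}\le(2\lambda\sqrt J+\|w\|)\|Ah\|-\tfrac12\|Ah\|^2.$$

Maximize the right-hand side over $\|Ah\|$. □

Theorems 1 and 2 also hold when $S$ is uniform among the sets of a given size $s$, with $s/J\to\rho$. Indeed, $\Delta$ can only decrease when the support grows. With probability tending to one, such a set can be coupled to lie between supports of densities $\rho-\epsilon$ and $\rho+\epsilon$, and $\psi_d$ is continuous.

Theorem 1 used only that $P-\alpha I$ is diffuse. That weaker hypothesis does not suffice for Theorem 2. Appending a group of zero columns preserves it, but recovery fails whenever that group is active.

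## 6 Multiple Measurement Vector Recovery

### 6.1 Reduction to the Group Lasso

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $A\in\mathbb F^{n\times m}$, and let $\bar X\in\mathbb F^{m\times K}$. The MMV problem is

$$\min_X\ \sum_{j=1}^m\|x^j\|\quad\text{s.t.}\quad AX=A\bar X, \tag{23}$$

where $x^j$ is row $j$ of $X$. For $K=1$ this is basis pursuit.

As in [18], problem (23) is an instance of (2) with design $A\otimes I_K$ and one group for each row of $X$. The corresponding projector is $P\otimes I_K$. In the complex case we identify $\mathbb C$ with $\mathbb R^2$ and use $(\operatorname{Re}z)^4+(\operatorname{Im}z)^4\le|z|^4$. Thus a $\kappa$-flat matrix $A$ gives a real $d\kappa$-flat design, where $d=K$ over $\mathbb R$ and $d=2K$ over $\mathbb C$. The ratio of measurements to unknowns is still $n/m$.

### 6.2 Flat sensing matrices

**Lemma 7** *Fix $C_0$, and let $n/m\to\alpha\in(0,1)$. There is a constant $\kappa$ for which the following real or complex matrices are $\kappa$-flat, with probability tending to one in cases 2 and 3.*

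1. *Tight frames with unit columns and coherence at most $C_0/\sqrt n$.*
2. *Matrices formed by $n$ uniformly chosen distinct rows of an orthogonal or unitary matrix whose entries have modulus at most $C_0/\sqrt m$.*
3. *Matrices with independent standard Gaussian entries.*

*Proof* In case 1, $P=(n/m)A^*A$. Its diagonal entries equal $n/m$, and its other entries have modulus at most $C_0/\sqrt m$. So (4) holds with $\kappa=C_0^4$.

In case 2, let $U$ be the full matrix. First select its rows independently with probability $n/m$, with indicators $\chi_k$. Consider

$$Z_i=U^*\operatorname{diag}(\chi_k-n/m)\,Ue_i.$$

Each entry of $Z_i$ is a sum of independent, centered, bounded variables whose squared coefficients add up to at most $C_0^2/m$. Hence $\mathbb E\|Z_i\|_4\le Cm^{-1/4}$. The function $\chi\mapsto\|Z_i\|_4$ is convex and $C_0/\sqrt m$-Lipschitz. By concentration for convex Lipschitz functions of independent $[0,1]$-valued variables [3], it exceeds its mean by $m^{-1/4}$ with probability at most $\exp(-\sqrt m/(2C_0^2))$.

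Take a union bound over $i$, and condition on selecting exactly $n$ rows. That event has probability at least $1/(m+1)$. On it, $Z_i$ is column $i$ of $P-(n/m)I$.

In case 3, the row space is uniformly distributed. So $P_{ii}$ has the law of the squared length of the first $n$ coordinates of a uniform unit vector. The rest of column $i$ has length at most one and a uniformly distributed direction. Concentration on the sphere shows that $|P_{ii}-n/m|$ and the $l_4$ norm of this remainder are at most $Cm^{-1/4}$, except with probability $C\exp(-\sqrt m/C)$. A union bound completes the proof. □

Case 1 contains all equiangular tight frames, including Paley frames. It also contains all unions of a fixed number of mutually unbiased bases, including spikes and sines, spikes and Hadamard vectors, and chirp bases in odd prime dimension. Case 2 contains the partial Fourier, cosine and Hadamard matrices.

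**Theorem 3** *Fix $K$, $\kappa$ and $\rho\in(0,1)$, and let $n/m\to\alpha\in(0,1)$. Put $d=K$ if $\mathbb F=\mathbb R$, and $d=2K$ if $\mathbb F=\mathbb C$. Suppose that the rows of $\bar X$, viewed in $\mathbb R^d$, satisfy (S). Suppose that $A$ is independent of $\bar X$ and is $\kappa$-flat with probability tending to one, as is every family in Lemma 7. Then*

$$\Pr\{\bar X\text{ is the unique solution of (23)}\}\ \to\ \begin{cases}1,&\alpha>\psi_d(\rho),\\ 0,&\alpha<\psi_d(\rho).\end{cases}$$

*Proof* Theorems 1 and 2 hold for every sequence of flat designs, so their limits are uniform over $d\kappa$-flat designs of the given sizes. Condition on $A$ and use the reduction in Section 6.1. □

## 7 Conclusion

For signals with random supports and independent, symmetric, isotropic directions, the Gaussian threshold (3) holds for every flat design in the proportional regime with fixed group size. In particular, for these signals the repeated matrix in MMV needs no more measurements, asymptotically, than a fully independent Gaussian design. The same is true of explicit frames and of subsampled fast transforms that satisfy (4).

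Our results are asymptotic and do not give the width of the transition. They also leave open growing group sizes, anisotropic directions, and signals with prescribed signs.

## References

1. Amelunxen, D., Lotz, M., McCoy, M., Tropp, J.: Living on the edge: phase transitions in convex programs with random data. Information and Inference **3**, 224–294 (2014)
2. Bayati, M., Lelarge, M., Montanari, A.: Universality in polytope phase transitions and message passing algorithms. Annals of Applied Probability **25**, 753–822 (2015)
3. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
4. Candès, E., Plan, Y.: Near-ideal model selection by $\ell_1$ minimization. Annals of Statistics **37**, 2145–2177 (2009)
5. Chatterjee, S.: Fluctuations of eigenvalues and second order Poincaré inequalities. Probability Theory and Related Fields **143**, 1–40 (2009)
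6. Dey, A., Donoho, D.: Optimal vector compressed sensing using James Stein shrinkage. arXiv:2505.00326 (2025)
7. Donoho, D., Johnstone, I., Montanari, A.: Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. IEEE Transactions on Information Theory **59**, 3396–3433 (2013)
8. Donoho, D., Tanner, J.: Counting faces of randomly projected polytopes when the projection radically lowers dimension. Journal of the AMS **22**, 1–53 (2009)
9. Donoho, D., Tanner, J.: Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing. Philosophical Transactions of the Royal Society A **367**, 4273–4293 (2009)
10. Dudeja, R., Lu, Y., Sen, S.: Universality of approximate message passing with semirandom matrices. Annals of Probability **51** (2023)
11. Dudeja, R., Sen, S., Lu, Y.: Spectral universality in regularized linear regression with nearly deterministic sensing matrices. IEEE Transactions on Information Theory **70** (2024)
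12. Eldar, Y., Rauhut, H.: Average case analysis of multichannel sparse recovery using convex relaxation. IEEE Transactions on Information Theory **56**, 505–519 (2010)
13. Ma, J., Ping, L.: Orthogonal AMP. IEEE Access **5**, 2020–2033 (2017)
14. Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: Algorithmic Learning Theory, pp. 3–17. Springer (2016)
15. Monajemi, H., Jafarpour, S., Gavish, M., Stat 330/CME 362 Collaboration, Donoho, D.: Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices. Proceedings of the National Academy of Sciences **110**, 1181–1186 (2013)
16. Oymak, S., Tropp, J.: Universality laws for randomized dimension reduction, with applications. Information and Inference **7**, 337–446 (2018)
17. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981)
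18. Qin, Z., Scheinberg, K., Goldfarb, D.: Efficient block-coordinate descent algorithms for the Group Lasso. Mathematical Programming Computation **5**, 143–169 (2013)
19. Rudelson, M., Vershynin, R.: On sparse reconstruction from Fourier and Gaussian measurements. Communications on Pure and Applied Mathematics **61**, 1025–1045 (2008)
20. Stojnic, M.: Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679 (2009)
21. Tropp, J.: On the conditioning of random subdictionaries. Applied and Computational Harmonic Analysis **25**, 1–24 (2008)
22. Wang, T., Zhong, X., Fan, Z.: Universality of approximate message passing algorithms and tensor networks. Annals of Applied Probability **34** (2024)
23. Yuan, M., Lin, Y.: Model selection and estimation in regression with grouped variables. Journal of the Royal Statistical Society B **68**, 49–67 (2006)
24. A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434
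25. A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278
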